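\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[Point sources on a lattice]{Acoustic Point Sources on a Lattice: Arithmetic and the Long-Time Cost of Reconstruction}
\author{Claude}
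\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the acoustic wave equation
\[
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_{z\in Z}q_z(t)\,\delta_z,
\qquad w(0)=\partial_tw(0)=0,
\]
where $Z$ is a finite subset of a lattice $\Lambda\subset\R^3$ of covolume $V$ and the sources emit during $[0,T]$. Let $c=\sqrt{k/\rho}$, and let $c_T(\Lambda)$ be the best coercivity constant of the terminal energy that is valid for all such $Z$. We prove the following statements as $T\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the Gram matrix of $\Lambda$ is proportional to a rational matrix, then $\log(1/c_T(\Lambda))$ is asymptotic to $(cT)^2$ times an explicit product of local factors. For the cubic lattice of spacing $d$ it is asymptotic to $\frac{\pi^2}2(cT/d)^2$.
\item For every other lattice, $\log(1/c_T(\Lambda))=o(T^2)$.
\item Under a Diophantine condition satisfied by almost every lattice, $\log(1/c_T(\Lambda))\sim\frac43\sqrt{\pi(cT)^3/V}$. No lattice of covolume $V$ has a smaller leading term.
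\item For rectangular lattices with Diophantine inverse squared spacings, the factor $\frac43$ is replaced by $\frac83$.
\end{enumerate}
The proofs combine a sharp sampling estimate for band-limited functions with counts of distinct Bloch frequencies that are uniform in the quasi-momentum.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The array problem}
Let $k,\rho>0$, put $c=\sqrt{k/\rho}$, and let $Z\subset\R^3$ be finite. For amplitudes $q_z\in H_0^1(0,T)$, let $w$ be the causal solution of
\[
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_{z\in Z}q_z(t)\delta_z .
\]
Write $S_Tq=(w(T),\partial_tw(T))$ and $\E(u_0,u_1)=\frac12\int(\rho^{-1}|\nabla u_0|^2+k^{-1}|u_1|^2)\dd x$. Ammari and Sini~\cite{AS} proved that
\begin{equation}\label{eq:cT}
c_T(Z)=\inf_{q\ne0}\frac{\E(S_Tq)}{\kappa_0\sum_z\norm{q_z'}_2^2},
\qquad\kappa_0=\frac{\rho^2c}{4\pi k},
\end{equation}
is positive and nonincreasing in $T$. The map that recovers the amplitudes from the terminal state has norm $(\kappa_0c_T(Z))^{-1/2}$.

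For a lattice $\Lambda\subset\R^3$ of full rank, set
\[
c_T(\Lambda)=\inf\{c_T(Z):Z\subset\Lambda\text{ finite}\}.
\]
We ask how the choice of lattice affects this constant. Given the number of sources per unit volume, which lattices are best conditioned for long emission times, and is the cubic grid among them?

\subsection{Motivation}
For a fixed finite array, poor conditioning comes from frequencies near zero, where the sources radiate almost identical fields. A periodic array has a second mechanism. If its sources emit one signal with a linear phase pattern, only a discrete set of Bloch frequencies carries energy away. A signal of duration $T$ can be almost silent if its spectrum is concentrated where these frequencies are sparser than the Nyquist rate.

Equal frequencies impose the same condition on the signal. What matters is therefore the number of \emph{distinct} distances from a point to the dual lattice. We show that this arithmetic quantity determines both the power of $T$ in $\log(1/c_T(\Lambda))$ and its coefficient for the classes of lattices in Theorem~\ref{thm:main}.

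\subsection{Related results and the present contribution}
\paragraph{\emph{Cost of point-source synthesis.}}
In~\cite{AS}, $c_T(Z)$ is shown to have order $T^{-2}$ for regular simplices and $T^{-4}$ for an equally spaced collinear triple. The general lower bound given there depends on the configuration through the least eigenvalue of a sinc matrix. At a fixed frequency, row-sum estimates for such matrices require a wavenumber that grows with the number of points; see Fannjiang and Nguyen~\cite{FN}. Two further papers of Ammari and Sini are close to our subject. On the line, rationality of the source positions decides whether the reachable set is closed for large $T$~\cite{AS1}. On the trivalent tree, spectral gaps make the coercivity constant of one source exponentially small in $T$, with an exact rate~\cite{AS2}. We are not aware of earlier asymptotics for three-dimensional lattice arrays.
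\medskip

\paragraph{\emph{Sampling and constrained potentials.}}
Nonharmonic series with lattice distances as frequencies describe the motion of one point of a rectangular membrane; see Haraux and Komornik~\cite{HK}. Sets with power-law counting functions also occur in Fourier interpolation and uniqueness~\cite{RV,KNS}. Our sampling estimate adapts to entire functions the constrained equilibrium method that Rakhmanov~\cite{R} and Dragnev and Saff~\cite{DS} developed for polynomials on discrete sets. Writing the potential as a superposition of elementary ones follows an idea found in Buyarov and Rakhmanov~\cite{BR}.
\medskip

\paragraph{\emph{Values of ternary forms.}}
Conway and Sloane~\cite{CS} studied lattices with few distances. For a positive ternary form, the density of represented integers is a product of local densities. This follows from the work of Duke and Schulze-Pillot~\cite{DSP}; see Clark, Pollack, Rouse and Thompson~\cite{CPRT}. We include an elementary proof for shifted forms and do not claim that formula as new. Near coincidences between values of a fixed form or polynomial are studied in~\cite{EMM,Mar,KMW}. In our problem the shift is chosen adversarially for each $T$, so the estimates must be uniform in it.
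\medskip

\noindent\emph{Main contributions.}
We determine the leading term of $\log(1/c_T(\Lambda))$ for every arithmetic lattice, for almost every lattice, and for almost every rectangular lattice. We also show that quadratic growth characterizes the arithmetic lattices. The sampling estimate needs only a polynomially small separation of the frequencies. At that resolution, linear algebra turns near coincidences into exact ones, and these can be counted by elementary means.

\subsection{Main theorem}
Let $V$ be the covolume of $\Lambda$, and let $\xi_1,\xi_2,\xi_3$ be a basis of the dual lattice $\{\xi:\xi\cdot\Lambda\subset2\pi\Z\}$. For $x\in\R^3$ put
\[
\xi_x=x_1\xi_1+x_2\xi_2+x_3\xi_3,\qquad
Q(x)=|\xi_x|^2=\sum_{i\le j}Q_{ij}x_ix_j .
\]
We call $\Lambda$ \emph{arithmetic} if $Q=aQ_0$, where $a>0$ and $Q_0$ has integer coefficients. Equivalently, the Gram matrix of $\Lambda$ is proportional to a rational matrix. In this case define, for each prime $p$,
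\begin{equation}\label{eq:delta}
\delta_p=\min_{\alpha\in\Q_p^3}\vol_p Q_0(\alpha+\Z_p^3),
\end{equation}
where $\vol_p$ is Haar measure on $\Q_p$ with $\vol_p\Z_p=1$. By Corollary~\ref{cor:local}, the minimum exists and is positive, and it equals $1$ for all but finitely many $p$.

A vector $\theta\in\R^r$ is \emph{Diophantine} if, for some $C$, one has $|\theta\cdot s|\ge C^{-1}|s|^{-C}$ for all $s\in\Z^r\setminus\{0\}$. Almost every vector is Diophantine. By Liouville's inequality, so is every nonzero multiple of a vector whose entries are algebraic and linearly independent over $\Q$.

\begin{theorem}[Long-time cost of a lattice array]\label{thm:main}
For every lattice $\Lambda\subset\R^3$ and every $T>0$, one has $c_T(\Lambda)>0$. For fixed $\Lambda$, the following hold as $T\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Lambda$ is arithmetic, then
\[
\log\frac1{c_T(\Lambda)}\sim\frac{a}{16\prod_p\delta_p}\,(cT)^2 .
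\]
In particular, $\log(1/c_T(d\Z^3))\sim\frac{\pi^2}{2}(cT/d)^2$.
\item If $\Lambda$ is not arithmetic, then $\log(1/c_T(\Lambda))=o(T^2)$.
\item Every lattice satisfies
\[
\log\frac1{c_T(\Lambda)}\ge\Bigl(\frac43+o(1)\Bigr)\sqrt{\frac{\pi(cT)^3}{V}},
\]
with equality if $(Q_{ij})_{i\le j}\in\R^6$ is Diophantine.
\item If $\Lambda=d_1\Z\times d_2\Z\times d_3\Z$ and $(d_1^{-2},d_2^{-2},d_3^{-2})$ is Diophantine, then
\[
\log\frac1{c_T(\Lambda)}\sim\frac83\sqrt{\frac{\pi(cT)^3}{V}} .
\]
\end{enumerate}
\end{theorem}

Thus almost every lattice is optimal, to leading order, among lattices of the same covolume. The cubic grid has the largest possible power of $T$, and an arbitrarily small change of its spacings can lower that power from $2$ to $3/2$.

Section~\ref{sec:bloch} reduces the problem to sampling, and Section~\ref{sec:sampling} solves the sampling problem. Parts (iii) and (iv) are proved in Section~\ref{sec:dioph}. Section~\ref{sec:count} counts equal values of quadratic polynomials. Positivity and parts (i) and (ii) follow in Section~\ref{sec:arith}.

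\section{Reduction to Bloch frequencies}\label{sec:bloch}

\subsection{Conventions and the fibre energy}
The constant~\eqref{eq:cT} depends on $c$ and $T$ only through $cT$, so we take $c=1$. The letter $C$ and the constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\Lambda$ and on parameters declared fixed. They do not depend on $T$ or on the quasi-momentum $\alpha$. We write $\widehat f(\omega)=\int f(t)e^{-i\omega t}\dd t$ and $\sinc x=\sin x/x$.

The frequency identity of~\cite[Corollary~3.3]{AS}, with the frequency and the direction combined into one variable $\xi$, reads
\begin{equation}\label{eq:energy}
\frac{\E(S_Tq)}{\kappa_0}=\frac1{8\pi^2}\sum_\pm\int_{\R^3}
\Bigl|\sum_{z\in Z}\widehat q_z(\pm|\xi|)e^{i\xi\cdot z}\Bigr|^2\dd\xi .
\end{equation}
For complex amplitudes, the right side is the sum of its values at the real and imaginary parts. We may therefore allow complex amplitudes in~\eqref{eq:cT}.

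For $\alpha\in\R^3$ and $m\in\Z^3$ put
\[
\omega_m=\omega_m(\alpha)=\sqrt{Q(m+\alpha)},\qquad
\Sigma_\alpha=\{\omega_m(\alpha):m\in\Z^3\}.
\]
The set $\Sigma_\alpha$ carries no multiplicities. Comparison with volume gives
\begin{equation}\label{eq:weyl}
\#\{m:\omega_m\le t\}=\frac{V}{6\pi^2}t^3+O(1+t^2).
\end{equation}
Let $\mathcal H_T$ consist of the complex $f\in H_0^1(0,T)$ with $\widehat f(\omega)=O(\omega^{-2})$ at infinity. For such $f$ define
\[
\Phi_\alpha(f)=\frac\pi V\sum_{m\in\Z^3}\sum_\pm|\widehat f(\pm\omega_m(\alpha))|^2 .
\]
This is a continuous $\Z^3$-periodic function of $\alpha$.

\begin{proposition}[Bloch formula]\label{prop:bloch}
For every $T>0$,
\[
c_T(\Lambda)=\inf_{\alpha\in[0,1]^3}\ \inf_{0\ne f\in\mathcal H_T}\frac{\Phi_\alpha(f)}{\norm{f'}_2^2}.
\]
\end{proposition}
\begin{proof}
Given finitely many $q_z\in\mathcal H_T$, put $f_\alpha=\sum_zq_ze^{i\xi_\alpha\cdot z}$. Substitute $\xi=\xi_{m+\alpha}$ in~\eqref{eq:energy}; the Jacobian is $(2\pi)^3/V$. Together with Parseval's identity, this gives
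\[
\frac{\E(S_Tq)}{\kappa_0}=\int_{[0,1]^3}\Phi_\alpha(f_\alpha)\dd\alpha,
\qquad
\sum_z\norm{q_z'}_2^2=\int_{[0,1]^3}\norm{f_\alpha'}_2^2\dd\alpha .
\]
Since $\mathcal H_T$ is dense in $H_0^1(0,T)$, the inequality $\ge$ follows.

Conversely, let $\Lambda_R$ be a box of $R\times R\times R$ points in the basis of $\Lambda$ dual to $(\xi_i)$. Take $q_z=R^{-3/2}e^{-i\xi_{\alpha_0}\cdot z}f$ for $z\in\Lambda_R$. The second integral equals $\norm{f'}_2^2$. The first is the Fej\'er mean of $\alpha\mapsto\Phi_\alpha(f)$ at $\alpha_0$, which tends to $\Phi_{\alpha_0}(f)$ as $R\to\infty$.
\end{proof}

\subsection{Two high-frequency estimates}
\begin{lemma}\label{lem:garding}
For $T\ge1$, $f\in\mathcal H_T$ and every $\alpha$,
\[
\norm{f'}_2^2\le4\Phi_\alpha(f)+CT^6\|\widehat f\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $z\in\Lambda$ and $r=|z|$. Unfolding the sum and using polar coordinates gives
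\begin{equation}\label{eq:coeff}
\int_{[0,1]^3}\Phi_\alpha(f)e^{-i\xi_\alpha\cdot z}\dd\alpha
=\frac1{2\pi}\int_\R\omega^2|\widehat f(\omega)|^2\sinc(\omega r)\dd\omega .
\end{equation}
For $r=0$ this is $\norm{f'}_2^2$. For $r>0$ it equals
\[
\frac1{2r}\int_\R\overline{f'(s)}\,\bigl(f(s+r)-f(s-r)\bigr)\dd s,
\]
which vanishes if $r\ge T$ and has modulus at most $r^{-1}\norm{f'}_2\norm f_2$. Summing the Fourier series, we obtain $\norm{f'}_2^2\le\Phi_\alpha(f)+CT^2\norm{f'}_2\norm f_2$. Hence
\[
\norm{f'}_2^2\le2\Phi_\alpha(f)+C'T^4\norm f_2^2 .
\]
Plancherel's theorem gives $\norm f_2^2\le W\|\widehat f\|_\infty^2+W^{-2}\norm{f'}_2^2$ for every $W>0$. Take $W^2=2C'T^4$.
\end{proof}

\begin{remark}[Finite arrays]\label{rem:finite}
At most $O(T^3)$ of the coefficients~\eqref{eq:coeff} are nonzero, and each is bounded by $\norm{f'}_2^2$. The Fej\'er mean multiplies them by $1+O(T/R)$. For $T\ge1$ it follows that
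\[
c_T(\Lambda)\le c_T(\Lambda_R)\le c_T(\Lambda)+CT^4/R .
\]
Theorem~\ref{thm:main} therefore bounds the cost of every finite subarray, and its asymptotics hold for boxes with $R\ge T^4/c_T(\Lambda)$.
\end{remark}

\begin{lemma}\label{lem:gap}
Every $\omega\ge1$ is within $C\omega^{-1/2}$ of a point of $\Sigma_\alpha$.
\end{lemma}
\begin{proof}
We may assume that $\omega$ is large. Completing squares gives $Q(m+\alpha)=\sum_i\beta_i(m_i+t_i)^2$, where $\beta_i>0$ depends only on $Q$, and $t_i$ depends only on $\alpha$ and the $m_j$ with $j>i$. Choose $m_3$ so that $\omega^2-\beta_3(m_3+t_3)^2\in[0,C\omega]$. Choose $m_2$ so that subtracting the second square leaves $O(\omega^{1/2})$. Finally choose $m_1$ so that the first square is $O(1)$. Then $|\omega_m^2-\omega^2|\lesssim\omega^{1/2}$.
\end{proof}

\section{A sharp sampling estimate}\label{sec:sampling}

Fix $\nu\in\{2,3\}$ and $A>0$, and set
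\begin{equation}\label{eq:scales}
\Omega=T^{1/(\nu-1)},\quad n=T\Omega,\quad L=\Omega^{2/3},\qquad
\gamma_2(A)=\frac1{16A},\quad\gamma_3(A)=\frac2{3\sqrt{3\pi A}} .
\end{equation}
A set with counting function $At^\nu$ reaches the Nyquist density at a frequency of order $\Omega$. We show that the resulting loss of coercivity is $\exp(-(\gamma_\nu(A)+o(1))n)$. All terms $o(n)$ below are uniform in the real and complex variables and in $f$.

\subsection{The comparison potential}
Fix $\sigma_0\in[\frac14,\frac34]$ and put $\sigma=\sigma_0T$. Let $b(s)=s/(4A)$ if $\nu=2$, and let $b(s)=\sqrt{2s/(3\pi A)}$ if $\nu=3$. For $\zeta\in\mathbb C$ and $t\ge0$ define
\[
U(\zeta)=\int_0^\sigma\Bigl|\re\sqrt{b(s)^2-\zeta^2}\Bigr|\dd s,
\qquad
N(t)=\frac1\pi\int_0^\sigma\sqrt{(t^2-b(s)^2)_+}\dd s .
\]
For fixed $b$, the function $|\re\sqrt{b^2-\zeta^2}|$ is the sum of $|\im\zeta|$ and the Poisson integral of $\sqrt{(b^2-x^2)_+}$. It is even and subharmonic, with Riesz measure $\pi^{-1}|t|(t^2-b^2)^{-1/2}\dd t$ on $\{|t|>b\}$. Integrating these facts and the Hadamard representation in $s$ gives
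\begin{gather}
U(\zeta)=U(0)+\int_0^\infty\log|1-\zeta^2/t^2|\dd N(t),\label{eq:hadamard}\\
\sigma|\im\zeta|\le U(\zeta)\le U(0)+\sigma|\im\zeta|,
\qquad U(x)=0\quad(x\in\R,\ |x|\ge b(\sigma)).\label{eq:Ubounds}
\end{gather}
Direct integration shows that $N(t)=At^\nu$ for $t\le b(\sigma)$. Beyond $b(\sigma)$ the derivative $N'$ decreases, and $N'(b(\sigma))$ equals $\sigma/2$ for $\nu=2$ and $2\sigma/\pi$ for $\nu=3$. Hence
\begin{equation}\label{eq:Nprime}
N'(t)\le\min\{\nu At^{\nu-1},T/2\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:U0}
2U(0)=2\int_0^\sigma b(s)\dd s=(2\sigma_0)^{\nu/(\nu-1)}\gamma_\nu(A)\,n .
\end{equation}
The functions $U(\Omega\zeta)/n$ and $N(\Omega t)/n$ are independent of $T$ and uniformly continuous.

\begin{lemma}[Canonical products]\label{lem:product}
Let $T\to\infty$, let $Y=Y_T$ be a multiset in $(0,\infty)$, and put $E(t)=\#(Y\cap(0,t])-N(t)$. Suppose that, for a fixed $K$,
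\begin{equation}\label{eq:discrepancy}
\sup_t|E(t)|=o(n),\qquad |E(t)|\le3TL\quad(t\ge K\Omega).
\end{equation}
Then there are $y$ with $L\le y=o(\Omega)$, an integer $J=O(TL)$, and $\tau=o(T)$ such that
\[
\Pi(\zeta)=\prod_{\lambda\in Y}(1-\zeta^2/\lambda^2),\qquad
\Theta(\zeta)=\sinc^{J+4}(\zeta/y)
\]
satisfy
\begin{align}
\Bigl|\frac{\Pi(\zeta)}{\Pi(\zeta')}\Bigr|
&\le e^{U(\zeta)-U(\zeta')+o(n)}\Bigl(1+\frac{|\zeta-\zeta'|}y\Bigr)^{J}
&&(|\im\zeta|,|\im\zeta'|\ge y),\label{eq:ratio}\\
|\Theta(\zeta)|&\le e^{\tau|\im\zeta|+o(n)}(1+|\zeta|/y)^{-J-4}
&&(\zeta\in\mathbb C).\label{eq:damping}
\end{align}
\end{lemma}
\begin{proof}
Choose $\eta\to0$ with $\eta\ge\Omega^{-1/6}$ and $\sup|E|\le\eta n$, and put $y=\eta\Omega$. Extend $E$ as an odd function, and let $h=\log|\Pi|-U$. By~\eqref{eq:hadamard} and integration by parts,
\[
h(\zeta)-h(\zeta')=-\re\int_\R E(t)\Bigl(\frac1{t-\zeta}-\frac1{t-\zeta'}\Bigr)\dd t .
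\]
The range $|t|\le K\Omega$ contributes $O(n\eta\log(1/\eta))=o(n)$. The remaining range contributes at most
\[
3TL\int_\R\frac{|\zeta-\zeta'|}{|t-\zeta|\,|t-\zeta'|}\dd t
\le CTL\log\Bigl(2+\frac{|\zeta-\zeta'|}{y}\Bigr).
\]
Since $TL=o(n)$, this proves~\eqref{eq:ratio} with $J=\lceil CTL\rceil$. The inequality $|\sinc\zeta|\le2e^{|\im\zeta|}/(1+|\zeta|)$ gives~\eqref{eq:damping} with $\tau=(J+4)/y=O(T\Omega^{-1/6})$.
\end{proof}

All zeros of $\Pi$ are real, so $|\Pi(x+iv)|$ increases with $|v|$. The same is true after one linear factor is removed.

\subsection{Almost silent signals}
\begin{proposition}[Upper bound for the coercivity constant]\label{prop:upper}
Suppose that, for some fixed $\alpha$, the set $\Sigma_\alpha\setminus\{0\}$ is contained in a multiset of positive numbers whose counting function is asymptotic to $At^\nu$. Then
\[
c_T(\Lambda)\le\exp\bigl(-(\gamma_\nu(A)+o(1))n\bigr).
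\]
\end{proposition}
\begin{proof}
Take $\sigma_0<1/2$. Let $Y$ contain the points of the multiset in $(0,b(\sigma)]$, and let $M_0$ be their number. Add points in $[b(\sigma)+1,\infty)$ so that the counting function there is $\max\{M_0,\lfloor N(t)\rfloor\}$. Then $\sup|E|=o(n)$, and $|E(t)|\le1$ for $t\ge2b(\sigma)$ and large $T$. Lemma~\ref{lem:product} applies. Put
\[
F(\zeta)=\frac\zeta y\,\frac{\Pi(\zeta)}{\Pi(iy)}\,\Theta(\zeta).
\]
This odd function vanishes on $\Sigma_\alpha\cap[0,b(\sigma)]$, and $|F(iy)|\ge1$. By~\eqref{eq:Ubounds}, \eqref{eq:ratio} and~\eqref{eq:damping}, it has exponential type at most $\sigma+\tau\le T/2$. For real $x$ we have $|\Pi(x)|\le|\Pi(x+iy)|$ and $U(x+iy)=U(x)+o(n)$. Consequently
\[
|F(x)|\le e^{U(x)-U(0)+o(n)}(1+|x|/y)^{-3}.
\]
By the Paley--Wiener theorem, $F(\zeta)=e^{i\zeta T/2}\widehat f(\zeta)$ for some $f\in\mathcal H_T$.

Only frequencies above $b(\sigma)$ contribute to $\Phi_\alpha(f)$, and $U$ vanishes there. Thus~\eqref{eq:weyl} gives $\Phi_\alpha(f)\le Cy^3e^{-2U(0)+o(n)}$. On the other hand,
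\[
1\le|F(iy)|\le e^{Ty/2}\norm f_1\le e^{o(n)}\norm{f'}_2 .
\]
Apply Proposition~\ref{prop:bloch} and~\eqref{eq:U0}, and let $\sigma_0\uparrow1/2$.
\end{proof}

\subsection{The matching lower bound}
We call the intervals $I_j=(jL,(j+1)L]$, $j\ge0$, \emph{blocks}.

\begin{proposition}[Lower bound in a fibre]\label{prop:lower}
Let $T\to\infty$ along a sequence, let $\alpha=\alpha_T$, and let $X=X_T\subset\Sigma_\alpha\cap[1,\infty)$. Assume that, for fixed $K$ and $C_0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $X$ is $T^{-C_0}$-separated, and each block contains at most $C_0TL$ of its points;
\item each block with $jL\ge K\Omega$ contains at least $TL$ points of $X$;
\item for all fixed $0<s<t\le K$,
\[
\liminf\frac{\#(X\cap(s\Omega,t\Omega])}{n}\ge\int_s^t\min\{\nu Ax^{\nu-1},1\}\dd x .
\]
\end{enumerate}
Then $\Phi_\alpha(f)\ge e^{-(\gamma_\nu(A)+o(1))n}\norm{f'}_2^2$ for all $f\in\mathcal H_T$.
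\end{proposition}

\begin{proof}
\emph{Step 1: choice of nodes.} Take $\sigma_0>1/2$. Go through $X$ in increasing order. Keep a point $\lambda$ if the number of points already kept is at most $N(\lambda)-1$. Let $Y$ be the set of kept points. Then $E\le0$.

Given $t$, let $s$ be the last rejected point not exceeding $t$, or $s=0$ if there is none. Then $E(s)\ge-1$, and every point of $X\cap(s,t]$ is kept. Hence
\[
-E(t)\le1+\Delta(s,t),\qquad\Delta(s,t)=N(t)-N(s)-\#(X\cap(s,t]).
\]
For $s\le t\le K\Omega$ we have $\Delta(s,t)\le o(n)$ uniformly. This follows from (c) and~\eqref{eq:Nprime}, after approximating $s/\Omega$ and $t/\Omega$ by points of an arbitrarily fine fixed grid. For $K\Omega\le s\le t$, condition (b) and~\eqref{eq:Nprime} give
\[
\Delta(s,t)\le2TL-\tfrac12T(t-s).
\]
Since $\Delta$ is additive over adjacent intervals, \eqref{eq:discrepancy} holds with $K+1$ in place of $K$. Let $\Pi$, $\Theta$ and $y$ be given by Lemma~\ref{lem:product}.

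\emph{Step 2: the product on the real line.} Let $\mathcal Y=Y\cup(-Y)$. For real $x$, let $\lambda_x$ be a nearest point of $\mathcal Y$. By (a),
\[
\sum_{\lambda\in\mathcal Y\setminus\{\lambda_x\}}\log\Bigl(1+\frac{y^2}{(x-\lambda)^2}\Bigr)
\lesssim TL\log T+TL\sum_{j\ge1}\log\Bigl(1+\frac{y^2}{j^2L^2}\Bigr)
\lesssim TL\log T+Ty=o(n).
\]
Comparing the factors of $\Pi$ at $x$ and $x+iy$, we obtain
\begin{equation}\label{eq:derivative}
|\Pi'(\lambda)|\ge e^{-o(n)}y^{-1}|\Pi(\lambda+iy)|\qquad(\lambda\in\mathcal Y).
\end{equation}
In the same way, $|\Pi(x)|\ge e^{-o(n)}|\Pi(x+iy)|$ when $x$ is the midpoint of two consecutive nodes.

\emph{Step 3: interpolation.} Put $F(\zeta)=e^{i\zeta T/2}\widehat f(\zeta)$, so that $|F(\zeta)|\le\norm f_1e^{T|\im\zeta|/2}$. Fix a real $x\notin\mathcal Y$. Consider large squares centred at $0$ whose vertical sides pass through midpoints of consecutive nodes. On their boundaries, \eqref{eq:Ubounds}, \eqref{eq:ratio} and Step~2 give
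\[
|\Pi(\zeta)|\ge C_T^{-1}e^{\sigma|\im\zeta|}(1+|\zeta|)^{-J},
\]
with $C_T$ independent of the square. Since $T/2+\tau\le\sigma$, the function
\[
\frac{F(\zeta)\Theta(\zeta-x)}{\Pi(\zeta)(\zeta-x)}
\]
is $O(|\zeta|^{-5})$ there, for fixed $T$, $x$ and $f$. The residue theorem yields
\[
F(x)=\sum_{\lambda\in\mathcal Y}F(\lambda)\,\frac{\Theta(\lambda-x)\Pi(x)}{\Pi'(\lambda)(x-\lambda)} .
\]
We have $|\Pi(x)/(x-\lambda)|\le y^{-1}|\Pi(x+iy)|$. Combining this with~\eqref{eq:derivative}, \eqref{eq:ratio}, \eqref{eq:damping} and~\eqref{eq:Ubounds} bounds the coefficient of $F(\lambda)$ by
\[
e^{U(0)+o(n)}(1+|x-\lambda|/y)^{-4}.
\]
By (a), the sum of the last factor over $\mathcal Y$ is $O(Ty)$. Therefore
\[
\|\widehat f\|_\infty^2\le e^{2U(0)+o(n)}\sup_{\mathcal Y}|\widehat f|^2\le e^{2U(0)+o(n)}\Phi_\alpha(f).
\]
Apply Lemma~\ref{lem:garding} and~\eqref{eq:U0}, and let $\sigma_0\downarrow1/2$.
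\end{proof}

\subsection{Selecting separated frequencies}\label{sec:select}
By Propositions~\ref{prop:bloch} and~\ref{prop:lower}, the estimate
\begin{equation}\label{eq:goal}
c_T(\Lambda)\ge\exp\bigl(-(\gamma_\nu(A)+o(1))n\bigr)
\end{equation}
holds if every sequence $T\to\infty$, $\alpha_T\in[0,1]^3$, has a subsequence admitting sets $X$ with properties (a)--(c). We always construct these sets in the following way.

Fix a large $C_1$. Call two distinct points $m,m'\in\Z^3$ a \emph{close pair} if
\[
\omega_m,\omega_{m'}\le2T^3,\qquad|\omega_m^2-\omega_{m'}^2|\le T^{-C_1}.
\]
Let $\Psi$ be a map on $\Z^3$ that takes equal values on every close pair. Put
\[
\M_j=\{m:jL+1<\omega_m\le(j+1)L\}.
\]
With $x=jL$, formula~\eqref{eq:weyl} gives
\begin{equation}\label{eq:shell}
\#\M_j=\frac V{6\pi^2}\bigl((x+L)^3-x^3\bigr)+O\bigl((x+L)^2\bigr).
\end{equation}
If $jL\le T^3$, choose one point from each fibre of $\Psi$ in $\M_j$, and let $X_j$ be the set of their frequencies. Then $\#X_j=\#\Psi(\M_j)$. If $jL>T^3$, Lemma~\ref{lem:gap} provides a $(4T)^{-1}$-separated set $X_j$ of $\lceil TL\rceil$ frequencies in $(jL+1,(j+1)L]$.

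For large $T$, the union $X=\bigcup_jX_j$ is $T^{-C_1-4}$-separated. Surplus points may be discarded from the blocks with $jL\ge K\Omega$. It therefore remains to check the upper bound in (a) for $jL<K\Omega$, condition (b) for $jL\le T^3$, and condition (c).

\section{Diophantine lattices}\label{sec:dioph}

In this section $\nu=3$, so $\Omega=T^{1/2}$ and $n=T^{3/2}$. For part (iii) of Theorem~\ref{thm:main}, put $\phi(m)=(m_im_j)_{i\le j}$ and $\mu=2$. For part (iv), take the dual basis along the coordinate axes, and put $\phi(m)=(m_1^2,m_2^2,m_3^2)$ and $\mu=8$. In both cases $Q(m)=\theta\cdot\phi(m)$, and the Diophantine hypothesis concerns the vector $\theta$.

\begin{lemma}\label{lem:graph}
Let $\theta$ be Diophantine and $C_1$ sufficiently large. For all large $T$ and all $\alpha\in[0,1]^3$, there is a linear map $\mathsf A$ on $\R^3$ such that $\Psi=\phi-\mathsf A$ takes equal values on every close pair.
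\end{lemma}
\begin{proof}
A close pair gives integer vectors $u=m-m'=O(T^3)$ and $s=\phi(m)-\phi(m')=O(T^6)$ with
\[
|\theta\cdot s+\nabla Q(\alpha)\cdot u|\le T^{-C_1}.
\]
Choose such pairs $(u_i,s_i)$ so that the $u_i$ form a basis of the span of all the vectors $u$. Let $\mathsf A$ be a linear map with $\mathsf Au_i=s_i$.

For any other pair $(u,s)$, Cramer's rule gives a relation $a_0u=\sum_ia_iu_i$ with integer coefficients of size $O(T^9)$ and $a_0\ne0$. The integer vector $s^*=a_0s-\sum_ia_is_i$ has size $O(T^{15})$ and satisfies $|\theta\cdot s^*|\lesssim T^{9-C_1}$. For large $C_1$, the Diophantine condition forces $s^*=0$. Thus $s=\mathsf Au$.
\end{proof}

\begin{lemma}[Multiplicity bound]\label{lem:fibres}
Let $\mathsf A$ be any linear map and $R\ge1$. After the removal of $O(R^2)$ points, $\Psi=\phi-\mathsf A$ is at most $\mu$-to-one on $\{m\in\Z^3:|m|\le R\}$. The implicit constant is absolute.
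\end{lemma}
\begin{proof}
In the rectangular case, each $m_i^2$ agrees on a fibre with an affine function of $m$. By induction on the degree, every polynomial agrees on the fibre with a polynomial of degree at most one in each variable. These form a space of dimension $8$, so the fibre has at most $8$ points.

In the other case, identify a vector with the linear form that it defines, and identify $\phi(m)$ with the quadratic form $m^2$. The equation $\Psi(m)=\Psi(m')$ becomes the factorization
\[
\mathsf Au=uv,\qquad u=m-m',\quad v=m+m'.
\]
Each $u\ne0$ determines at most one $v$, and hence at most one pair. The form $u$ divides $\mathsf Au$ precisely when $(\mathsf Au)(u\times e)=0$ for all $e\in\R^3$.

Suppose that, for some $e$, this cubic polynomial in $u$ is not identically zero. Then it has $O(R^2)$ integer zeros with $|u|\le2R$, and we remove the corresponding pairs.

Otherwise $\mathsf Au=u\,v(u)$ for every real $u\ne0$. For independent $u$ and $u'$, the form $u\,v(u)\pm u'v(u')$ is divisible by $u\pm u'$. Hence $v(u)-v(u')$ is a multiple of both $u+u'$ and $u-u'$, and so it vanishes. Thus $v(u)$ is a constant $v_0$, and the fibre of $m$ is contained in $\{m,v_0-m\}$.
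\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(iii)} and \textup{(iv)}]
Put $A=V/(6\pi^2\mu)$. Then $\gamma_3(A)=\frac23\sqrt{2\pi\mu/V}$, which is the asserted constant in each case.

At $\alpha=0$, the frequency $\omega_m$ is invariant under $m\mapsto-m$. In the rectangular case it is invariant under all changes of sign. Taking one frequency for each nonzero orbit gives a multiset with counting function asymptotic to $At^3$. Proposition~\ref{prop:upper} proves the lower bounds for $\log(1/c_T(\Lambda))$, without any Diophantine assumption.

Now let $\theta$ be Diophantine, and use the map of Lemma~\ref{lem:graph} in Section~\ref{sec:select}. For $x=jL\le T^3$, Lemma~\ref{lem:fibres} and~\eqref{eq:shell} give
\[
A\bigl((x+L)^3-x^3\bigr)-C(x+L)^2\le\#X_j\le C(x+L)^2L .
\]
For $x\ge K\Omega$ and large $T$, the left side is at least $2AK^2TL$. This proves (b) for large $K$. For $x<K\Omega$, the right side is $O(TL)$, which proves (a). Summing the left side over the blocks contained in $(s\Omega,t\Omega]$ gives $A(t^3-s^3)n+o(n)$, which proves (c). Hence~\eqref{eq:goal} holds.
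\end{proof}

\section{Equal values of quadratic polynomials}\label{sec:count}

Let $P(x)=\frac12x\cdot Bx+\ell\cdot x$ be a real polynomial on $\R^3$, with $B$ symmetric and positive definite. For $u\ne0$, the equation $P(m+u)=P(m)$ defines the plane
\begin{equation}\label{eq:plane}
m\cdot Bu=-P(u).
\end{equation}
We count equal values by counting integer points on these planes.

\subsection{Integer points on the planes}
For $u\in\Z^3\setminus\{0\}$, let $\Gamma_u=\{v\in\Z^3:v\cdot Bu=0\}$. Let $\lambda_1(u)$ be the length of a shortest nonzero vector of $\Gamma_u$. Let $H(u)$ be the length of a primitive integer vector parallel to $Bu$. Each quantity is $\infty$ if no such vector exists. Thus $H(u)$ is finite exactly when $\Gamma_u$ has rank two, and it is then the covolume of $\Gamma_u$.

Suppose that a plane orthogonal to $Bu$ contains an integer point. A convex subset $\mathcal D$ of this plane, of diameter $O(R)$, satisfies
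\begin{equation}\label{eq:planar}
\#(\mathcal D\cap\Z^3)=\frac{\operatorname{area}\mathcal D}{H(u)}+O\Bigl(1+\frac R{\lambda_1(u)}\Bigr).
\end{equation}
This is immediate in rank at most one. In rank two, count along the lattice lines parallel to a shortest vector. Their spacing is $H(u)/\lambda_1(u)\gtrsim\lambda_1(u)$, and the chord lengths of $\mathcal D$ form a unimodal function.

\begin{lemma}\label{lem:sums}
For $R\ge1$ and $h>0$, with sums over $0<|u|\le R$ and absolute constants,
\[
\sum\Bigl(1+\frac R{\lambda_1(u)}\Bigr)\lesssim R^{15/4},\qquad
\sum_{H(u)\le h}\frac1{H(u)}\lesssim Rh,\qquad
\sum\#\{v\in\Gamma_u:|v|\le R\}\lesssim R^4 .
\]
\end{lemma}
\begin{proof}
For each $v\ne0$, the vectors $u$ with $v\in\Gamma_u$ lie in a plane, so there are $O(R^2)$ of them. Hence $\lambda_1(u)\le R^{1/4}$ for only $O(R^{11/4})$ vectors $u$. Treating these vectors separately proves the first bound.

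The vectors $u$ with $H(u)\le h$ lie on $O(h^3)$ lines through the origin. The $j$th shortest primitive vector of $\Z^3$ has length $\gtrsim j^{1/3}$. These lines therefore contain $\lesssim\sum_{j\le Ch^3}Rj^{-1/3}\lesssim Rh^2$ of our vectors. Dyadic summation proves the second bound.

Taking $h=R$ shows that $\sum1/H(u)\lesssim R^2$. The third bound now follows from~\eqref{eq:planar}.
\end{proof}

\begin{proposition}[Many coincidences force rationality]\label{prop:rigid}
Let $P_i\to P$ be polynomials of the above form, and let $R_i\to\infty$. Suppose that no nonzero rational polynomial is proportional to $P_i$ for infinitely many $i$. Then
\[
\#\{(m,m'):|m|,|m'|\le R_i,\ P_i(m)=P_i(m')\}=o(R_i^4).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: reduction.} Write $R=R_i$, and form $H(u)$ with the Hessian $B_i$ of $P_i$. Call $u$ \emph{admissible} if $0<|u|\le2R$ and equation~\eqref{eq:plane} for $P_i$ has an integer solution. By~\eqref{eq:planar} and Lemma~\ref{lem:sums}, the number of pairs is
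\[
\lesssim R^{15/4}+R^2\sum_{u\text{ admissible}}\frac1{H(u)} .
\]
Fix $\varepsilon>0$. The terms with $H(u)\le\varepsilon R$ or $H(u)>R/\varepsilon$ contribute $O(\varepsilon R^2)$ to the sum. It thus suffices to show that
\[
\mathcal A=\{u\text{ admissible}:H(u)\le R/\varepsilon\}
\]
has $o(R^3)$ elements. Suppose instead that $\#\mathcal A\ge\delta R^3$ along a subsequence, for some $\delta>0$. Constants may now depend on $\varepsilon$ and $\delta$.

We use the following fact twice. A subgroup of $\Z^3$ of index at least $g$ has
\begin{equation}\label{eq:subgroup}
O(R^3g^{-1/3}+R^2)
\end{equation}
points of length at most $2R$. Indeed, some coordinate vector has order at least $g^{1/3}$ in the quotient, and one counts along lines in that direction.

\emph{Step 2: the quadratic part is rational.} Each plane contains $O(R^2)$ points of $\mathcal A$. We can therefore choose $u_1,\dots,u_4\in\mathcal A$, any three of which are independent. Write $B_iu_j=t_jv_j$, with integer vectors $v_j=O(R)$. Also write $u_4=\sum_{j\le3}a_ju_j$ and $v_4=\sum_{j\le3}a_j'v_j$. The coefficients are nonzero rationals with numerators and denominators $O(R^3)$, and $t_j/t_4=a_j'/a_j$. It follows that $B_i$ is a positive multiple of an integer matrix $\mathsf M=\mathsf M_i$ with coprime entries and $\norm{\mathsf M}\le R^C$.

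\emph{Step 3: its height is bounded.} Suppose that $\norm{\mathsf M}\to\infty$ along a further subsequence. For a sufficiently large fixed integer $G$, at least half of the vectors in $\mathcal A$ satisfy $|u|\ge R/G$ and $\gcd(u)\le G$. Since $B_i$ tends to an invertible matrix, these vectors satisfy
\[
g:=\gcd(\mathsf Mu)=|\mathsf Mu|/H(u)\gtrsim\norm{\mathsf M}.
\]
Multiplication by the adjugate of $\mathsf M$ shows that $g$ divides $\gcd(u)\det\mathsf M$, and hence $G!\det\mathsf M$. The divisor bound leaves $\norm{\mathsf M}^{o(1)}$ possible values of $g$.

For each $g$, the subgroup $\{u:\mathsf Mu\equiv0\bmod g\}$ has index at least $g$, because the first elementary divisor of $\mathsf M$ is $1$. By~\eqref{eq:subgroup} and $\norm{\mathsf M}\le R^C$,
\[
\#\mathcal A\lesssim\norm{\mathsf M}^{o(1)}\bigl(R^3\norm{\mathsf M}^{-1/3}+R^2\bigr)=o(R^3).
\]
This is a contradiction, so we may assume that $\mathsf M$ is constant.

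\emph{Step 4: the linear part.} After rescaling, $P_i(x)=x\cdot\mathsf Mx+\ell_i\cdot x$ with $\ell_i$ bounded. Every admissible $u$ belongs to the subgroup $\{u:\ell_i\cdot u\in\Z\}$. By~\eqref{eq:subgroup}, this subgroup has bounded index. The vectors $\ell_i$ are therefore rational with bounded denominators, and they take finitely many values. This contradicts the hypothesis.
\end{proof}

\subsection{The density of values in the rational case}
\begin{lemma}\label{lem:density}
If $P$ has rational coefficients, then
\[
\lim_{t\to\infty}\frac{\#(P(\Z^3)\cap(-\infty,t])}{t}=\prod_p\vol_pP(\Z_p^3).
\]
\end{lemma}
\begin{proof}
Multiplying $P$ by a positive integer divides both sides by that integer. We may thus assume that the coefficients are integers.

\emph{Step 1: a variance estimate.} Let $r(j)=\#\{m:P(m)=j\}$. Let $r_\infty(t)$ be the derivative of the volume of $\{P\le t\}$; it is a constant multiple of $(t-\min P)_+^{1/2}$. Put $\mathcal I=\int_{-\infty}^tr_\infty^2$, so that $\mathcal I\asymp t^2$. Fix a positive integer $h$, let $D=h!$, and define
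\[
\varrho(j)=D^{-2}\#\{m\bmod D:P(m)\equiv j\bmod D\}.
\]
Let $\mathfrak s$ be the mean value of $\varrho^2$. It is also the mean value of $\varrho(P(m))$ over $m$. Riemann sums in residue classes give
\begin{equation}\label{eq:easy-sums}
\sum_{j\le t}r_\infty(j)^2\varrho(j)^2\sim\mathfrak s\,\mathcal I,
\qquad
\sum_{j\le t}r(j)r_\infty(j)\varrho(j)=\sum_{P(m)\le t}(r_\infty\varrho)(P(m))\sim\mathfrak s\,\mathcal I .
\end{equation}

For $u\ne0$, let $g=\gcd(Bu)$. Put $\chi(u)=g$ if $g$ divides $P(u)$, and $\chi(u)=0$ otherwise. Define the $D$-periodic function $\chi_D$ in the same way, with $\gcd(Bu,D)$ in place of $g$. Counting the solutions of~\eqref{eq:plane} modulo $D$ shows that $\chi_D$ has mean value $\mathfrak s$. Since $H(u)=|Bu|/g$, formula~\eqref{eq:planar} and Lemma~\ref{lem:sums} with $R=C\sqrt t$ give
\[
\sum_{j\le t}r(j)^2=\sum_{u\ne0}\chi(u)W(u)+o(t^2),\qquad
W(u)=\frac{\operatorname{area}\{x:P(x+u)=P(x)\le t\}}{|Bu|}.
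\]
If $\chi(u)\ne\chi_D(u)$, then $g>h$. For such $u$ in the support of $W$, we have $H(u)\lesssim R/h$ and $|\chi(u)-\chi_D(u)|W(u)\lesssim R^2/H(u)$. By Lemma~\ref{lem:sums}, replacing $\chi$ by $\chi_D$ changes the sum by $O(t^2/h)$.

The function $W$ is a rescaling of a fixed function that has bounded support, is continuous away from $0$, and is $O(|u|^{-1})$. The coarea formula gives $\int W(u)\dd u=\mathcal I$. Hence $\sum\chi_DW\sim\mathfrak s\,\mathcal I$. Together with~\eqref{eq:easy-sums}, this proves
\[
\limsup_{t\to\infty}\,t^{-2}\sum_{j\le t}\bigl(r(j)-r_\infty(j)\varrho(j)\bigr)^2\le C/h,
\]
with $C$ independent of $h$. In particular, the integers $j$ with $r(j)=0$ and $\varrho(j)\ge\varepsilon$ have upper density $O(\varepsilon^{-1}h^{-1/2})$.

\emph{Step 2: the local factors are rarely small.} Every represented $j$ has $\varrho(j)>0$. By compactness and the Chinese remainder theorem, the density of $\{\varrho>0\}$ decreases to $\prod_p\vol_pP(\Z_p^3)$ as $h\to\infty$. It remains to prove that
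\begin{equation}\label{eq:small}
\lim_{\varepsilon\to0}\limsup_{h\to\infty}\ \operatorname{dens}\{0<\varrho<\varepsilon\}=0 .
\end{equation}
Factor $\varrho=\prod_{p\le h}\varrho_p$ according to the prime powers in $D$. For each $p$, Hensel's lemma gives $\inf_h\varrho_p(j)>0$ at every $j\in P(\Z_p^3)$ other than the single critical value of $P$. Also, the measure of $\{\varrho_p>0\}\setminus P(\Z_p^3)$ tends to zero. This deals with the finitely many primes dividing $2\det B$.

For the other primes, Hensel's lemma gives $\varrho_p\ge\psi_p$, where $p^2\psi_p(j)$ is the number of nonsingular solutions of $P\equiv j$ modulo $p$. The usual count for a nondegenerate ternary form shows that $\psi_p$ equals $1+1/p$ on $(p-1)/2$ classes, $1-1/p$ on $(p-1)/2$ classes, and $1-p^{-2}$ on the last class. The variables $\log\psi_p$ are independent, with means and variances $O(p^{-2})$. By Chebyshev's inequality, their sum is bounded in probability uniformly in $h$. This proves~\eqref{eq:small}.
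\end{proof}

\begin{corollary}[The sparsest rational fibre]\label{cor:local}
Let $Q=aQ_0$ be arithmetic. For $\alpha\in\Q^3$,
\[
\#(\Sigma_\alpha\cap[0,t])\sim A(\alpha)t^2,\qquad
A(\alpha)=a^{-1}\prod_p\vol_pQ_0(\alpha+\Z_p^3).
\]
The minima~\eqref{eq:delta} exist, are positive, and equal $1$ for all but finitely many $p$. Moreover, $\min_{\alpha\in\Q^3}A(\alpha)=a^{-1}\prod_p\delta_p$. For $Q_0(x)=|x|^2$, the product $\prod_p\delta_p$ equals $1/2$.
\end{corollary}
\begin{proof}
The asymptotic formula is Lemma~\ref{lem:density} for $P(x)=Q_0(x)+\ell\cdot x$, where $\ell=B_0\alpha$ and $B_0$ is the Hessian of $Q_0$.

Now let $\alpha\in\Q_p^3$. If $\ell\notin\Z_p^3$, choose $s\ge1$ so that $p^s\ell$ is primitive. Then $p^sP$ reduces modulo $p$ to a nonzero linear form, so it maps $\Z_p^3$ onto $\Z_p$. Thus $\vol_pP(\Z_p^3)=p^s>1$. If $\ell\in\Z_p^3$, this volume lies in $(0,1]$, and only finitely many classes $\alpha\bmod\Z_p^3$ are of this kind. For $p\nmid2\det B_0$ the only such class is $0$, and its volume is $1$ because $\psi_p>0$. Since $\Q^3/\Z^3=\bigoplus_p\Q_p^3/\Z_p^3$, one rational $\alpha$ attains all the minima.

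For $Q_0(x)=|x|^2$, only $p=2$ and $\alpha\in\{0,\frac12\}^3$ need to be examined. If $\alpha=0$, the image contains the classes $1,2,3,5,6$ modulo $8$, because every element of $1+8\Z_2$ is a square. The map $x\mapsto x^2+x$ sends $\Z_2$ onto $2\Z_2$. Hence the volume is at least $1/2$ if some $\alpha_i=\frac12$, and it equals $1/2$ at $\alpha=(\frac12,\frac12,\frac12)$.
\end{proof}

\section{The arithmetic dichotomy}\label{sec:arith}

In this section $\nu=2$, so $\Omega=T$, $n=T^2$ and $L=T^{2/3}$. The lattice is arbitrary. Put $P_\alpha(x)=Q(x+\alpha)-Q(\alpha)$.

\subsection{From close pairs to equal values}
\begin{lemma}\label{lem:round}
Let $C_1$ be sufficiently large. For all large $T$ and all $\alpha\in[0,1]^3$, there is a quadratic polynomial $\Psi$ with $\Psi(0)=0$ that takes equal values on every close pair and whose coefficients are within $T^{-7}$ of those of $P_\alpha$.
\end{lemma}
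\begin{proof}
Identify a polynomial $P$ with its nine coefficients. Each close pair defines an integer linear functional $P\mapsto P(m)-P(m')$ of norm $O(T^6)$. Let $\mathsf W$ be the matrix whose rows are a maximal independent family of these functionals. Put
\[
\Psi=P_\alpha-\mathsf W^\top(\mathsf W\mathsf W^\top)^{-1}\mathsf WP_\alpha,
\]
or $\Psi=P_\alpha$ if there is no close pair. Then $\mathsf W\Psi=0$. The determinant of $\mathsf W\mathsf W^\top$ is a positive integer, so $\|\mathsf W^\top(\mathsf W\mathsf W^\top)^{-1}\|\le T^C$ with $C$ independent of $C_1$. Finally, $|\mathsf WP_\alpha|\le3T^{-C_1}$.
\end{proof}

\begin{lemma}[Values in every block]\label{lem:block}
For this polynomial $\Psi$ and $T\le x=jL\le T^3$,
\[
\#\Psi(\M_j)\gtrsim\min\{L^3,xL\}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:shell}, $\#\M_j\asymp x^2L$. A cubical grid of side $L$ divides $\M_j$ into $O(x^2/L^2)$ cells. We count the pairs $(m,m+u)$ that lie in one cell and have equal values of $\Psi$. There are $O(x^2L)$ pairs with $u=0$.

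For $0<|u|\le2L$, the plane~\eqref{eq:plane} associated with $\Psi$ passes within $O(L)$ of the origin. In the norm $\sqrt Q$, it meets the shell containing $\M_j$ in an annulus of radius $O(x)$ and width $O(L)$, since $x/L\to\infty$. This annulus is covered by $O(x/L)$ balls of radius $L$. Each ball contains at most $\#\{v\in\Gamma_u:|v|\le2L\}$ integer points of the plane. By Lemma~\ref{lem:sums}, there are $O(xL^3)$ pairs with $u\ne0$.

Group the points of $\M_j$ by cell and by value. The Cauchy--Schwarz inequality gives
\[
(x^2L)^2\lesssim\#\Psi(\M_j)\,\frac{x^2}{L^2}\,\bigl(x^2L+xL^3\bigr),
\]
which is the assertion.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(i)} and \textup{(ii)}, and of positivity]
If $\Lambda$ is arithmetic, put $A=a^{-1}\prod_p\delta_p$. Otherwise let $A>0$ be arbitrary. We first prove~\eqref{eq:goal}.

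Take a sequence $T\to\infty$ and points $\alpha_T\in[0,1]^3$. We may assume that $\alpha_T\to\alpha$. Use the polynomials $\Psi_T$ of Lemma~\ref{lem:round} in Section~\ref{sec:select}, and note that $\Psi_T\to P_\alpha$. Since $L^3/(TL)\to\infty$, Lemma~\ref{lem:block} gives (b) for a sufficiently large $K$. To verify (a) and (c), we distinguish two cases.

\emph{Case 1: no nonzero rational polynomial is proportional to $\Psi_T$ for infinitely many $T$.} Let $e_j$ be the number of pairs in $\M_j$ with equal values of $\Psi_T$. Proposition~\ref{prop:rigid} gives
\[
\sum_{jL\le KT}e_j=o(T^4).
\]
Fix $s>0$. If $sT\le jL\le KT$ and $\#X_j<TL$, then
\[
e_j\ge(\#\M_j)^2/\#X_j\gtrsim s^4T^3L .
\]
There are therefore only $o(T/L)$ such blocks. Discard points so that no block has more than $\lceil TL\rceil$. Then (a) holds, and
\[
\#(X\cap(sT,tT])\ge(t-s-o(1))T^2\qquad(s<t\le K).
\]
This proves (c) for every $A$.

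\emph{Case 2: along a subsequence, $\Psi_T$ is proportional to one nonzero rational polynomial.} The same is true of the limit $P_\alpha$. Hence $\Lambda$ is arithmetic, the critical point $-\alpha$ is rational, and $\Psi_T$ has the same fibres as $P_\alpha$. The squares of the points of $\Sigma_\alpha$ lie in an arithmetic progression. Each unit interval below $2KT$ thus contains $O(T)$ points of $\Sigma_\alpha$. Also,
\[
|\omega_m(\alpha_T)-\omega_m(\alpha)|\le\sqrt{Q(\alpha_T-\alpha)}\to0
\]
uniformly in $m$. It follows that
\[
\#X_j=\#(\Sigma_\alpha\cap I_j)+O(T)=O(TL)\qquad(jL\le KT),
\]
which proves (a). Summing over the blocks and using Corollary~\ref{cor:local}, we obtain
\[
\#(X\cap(sT,tT])=A(\alpha)(t^2-s^2)T^2+o(T^2).
\]
Since $A(\alpha)\ge A$, condition (c) holds.

This proves~\eqref{eq:goal}. In particular $c_T(\Lambda)>0$ for large $T$, and hence for all $T$ by monotonicity. If $\Lambda$ is not arithmetic, let $A\to\infty$ to obtain (ii). If $\Lambda$ is arithmetic, Proposition~\ref{prop:upper}, applied at a minimizing $\alpha$ from Corollary~\ref{cor:local}, gives the reverse of~\eqref{eq:goal}. Thus $\log(1/c_T(\Lambda))\sim T^2/(16A)$, which is (i). For $\Lambda=d\Z^3$ we have $a=4\pi^2/d^2$ and $\prod_p\delta_p=1/2$, so $1/(16A)=\pi^2/(2d^2)$.
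\end{proof}

\begin{remark}[The extremal pattern for the cubic grid]
The quasi-momentum $\alpha=(\frac12,\frac12,\frac12)$ means that neighbouring sources emit opposite signals. Its Bloch frequencies are of the form $(\pi/d)\sqrt{8j+3}$ with $j\ge0$ an integer. This pattern, with the signal constructed in Proposition~\ref{prop:upper}, attains the rate $\frac{\pi^2}2(T/d)^2$.
\end{remark}

\section{Conclusions}

For long emission times, the conditioning of an arbitrarily large lattice array is not determined by its density and minimum spacing. The logarithm of the reconstruction cost grows quadratically exactly for arithmetic lattices. For almost every lattice it grows like $T^{3/2}$, with the smallest coefficient that the covolume permits. Diophantine rectangular lattices have the same power and twice the coefficient.

In these results the number of sources tends to infinity before $T$ does. The upper bounds for the cost apply to every finite subarray, but Remark~\ref{rem:finite} proves their sharpness only for very large boxes. We have not determined the cost for arrays whose diameter is a power of $T$. For non-arithmetic lattices outside the two Diophantine classes, we obtain only the bounds in parts (ii) and (iii) of Theorem~\ref{thm:main}.

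\begin{thebibliography}{99}
\bibitem{AS} K. Ammari and M. Sini, \emph{Controllability of acoustic waves by point sources: reachable states and stable reconstruction}, arXiv:2611.20059.
\bibitem{AS1} K. Ammari and M. Sini, \emph{Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors}, arXiv:2611.33568.
\bibitem{AS2} K. Ammari and M. Sini, \emph{Point-source control of waves on the Bethe lattice: reachable sets and sharp control costs}, arXiv:2612.26629.
\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov, \emph{Families of equilibrium measures in an external field on the real axis}, Sb. Math. 190 (1999).
\bibitem{CPRT} P. L. Clark, P. Pollack, J. Rouse and K. Thompson, \emph{Densities of integer sets represented by quadratic forms}, arXiv:2304.07399.
\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Lattices with few distances}, J. Number Theory 39 (1991).
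\bibitem{DS} P. D. Dragnev and E. B. Saff, \emph{Constrained energy problems with applications to orthogonal polynomials of a discrete variable}, J. Anal. Math. 72 (1997).
\bibitem{DSP} W. Duke and R. Schulze-Pillot, \emph{Representation of integers by positive ternary quadratic forms and equidistribution of lattice points on ellipsoids}, Invent. Math. 99 (1990).
\bibitem{EMM} A. Eskin, G. Margulis and S. Mozes, \emph{Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture}, Ann. of Math. 147 (1998).
\bibitem{FN} A. Fannjiang and C. Nguyen, \emph{Certified spherical MUSIC for 3D localization under adversarial subspace perturbations}, arXiv:2609.03264.
\bibitem{HK} A. Haraux and V. Komornik, \emph{Oscillations of anharmonic Fourier series and the wave equation}, Rev. Mat. Iberoamericana 1 (1985).
\bibitem{KMW} W. Kim, J. Marklof and M. Welsh, \emph{Values of ternary quadratic forms at integers and the Berry--Tabor conjecture for 3-tori}, arXiv:2601.03209.
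\bibitem{KNS} A. Kulikov, F. Nazarov and M. Sodin, \emph{Fourier uniqueness and non-uniqueness pairs}, arXiv:2306.14013.
\bibitem{Mar} J. Marklof, \emph{Pair correlation densities of inhomogeneous quadratic forms II}, Duke Math. J. 115 (2002).
\bibitem{RV} D. Radchenko and M. Viazovska, \emph{Fourier interpolation on the real line}, Publ. Math. Inst. Hautes \'Etudes Sci. 129 (2019).
\bibitem{R} E. A. Rakhmanov, \emph{Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable}, Sb. Math. 187 (1996).
\end{thebibliography}
\end{document}
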